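\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{An Elementary Regret Analysis for Multi-Platform\\
Budget Management with Non-IC Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small An advertiser who buys impressions on several platforms must spread one
budget over auctions that need not be incentive compatible. Susan, Golrezaei and
Schrijvers proposed the Adaptive Value Pacing algorithm for this task and stated an
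$O(T^{3/4})$ bound on its regret. We give a short, self-contained proof of this
bound from weak duality, one telescoping sum and one second-moment computation. It
uses no stopping time, no concentration inequality, and none of the original
smoothness, strong convexity or uniqueness assumptions. It covers VCG, GSP, GFP and
every other format whose allocation and payment are monotone in the bid, as well as
the formats that the original proof tacitly assumes. An example shows that some
condition on the format is necessary.\par}

\section{Introduction}

Online advertisers commonly run one campaign on several platforms. Each platform has
its own rules, such as the Vickrey--Clarke--Groves (VCG), generalized second price
(GSP) or generalized first price (GFP) auction. The advertiser therefore has two
things to learn at once: how fast to spend, and how to respond to the competition on
each platform.

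\citet{sgs}, henceforth SGS, address both with the \emph{Adaptive Value Pacing}
(AVP) algorithm. It scales values by a multiplier, best-responds to the empirical
distribution of competing bids, and adjusts the multiplier by a gradient step. Their
main result (Theorem~2 there) bounds its regret by $O(T^{3/4})$. Following
\citet{bg}, their seven-step proof shows that the multipliers converge, using Taylor
expansions and two coupled recursions. It also needs a bound on the budget depletion
time and a lemma on the convergence of the bids. Dual descent has a shorter analysis
when reward functions are known \citep{blm}. Its counterparts with unknown
competition \citep{wydk,wj} treat a single first price auction and involve further
estimates. This leads to our question:

\begin{quote}
How little is needed to prove the regret guarantee of AVP, with the algorithm and the
benchmark left unchanged?
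\end{quote}

\textbf{Main Contributions.}
\textit{Dynamic setting: An elementary proof of the regret bound.} We prove the bound
in three short steps (Theorem~\ref{thm:online}), with the help of two devices. First,
we value money at the largest multiplier once the budget has run out. One inequality
then holds in all $T$ rounds, and the depletion time never appears. Second, we use
monotonicity in the advertiser's \emph{own} bid to pass from the mean squared
estimation error at a single bid to the largest error over all bids. This handles all
monotone formats, with any number of competitors, in a single lemma.

\textit{Scope: What the theorem needs.} All the analytic hypotheses of SGS can be
dropped. On the other hand, their statement does not restrict the auction rules,
although their proof does. Read literally for arbitrary rules, the statement is false
(Proposition~\ref{prop:counter}). We prove it under the conditions that their proof
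relies on, and also for all monotone formats, which include every format they name.

\textit{Complements.} We give a brief proof that value pacing is optimal offline
(Theorem~\ref{thm:offline}), and show that a smaller step size yields $O(\sqrt T)$
regret (Proposition~\ref{prop:sqrt}). The main proof uses neither.

\section{Other Related Works}

\textbf{Online allocation by dual descent.} The closest argument to ours is Theorem~1
of \citet{blm}, who also discuss stochastic rewards and approximate maximization.
Comparing each round with the dual function at the \emph{current} multiplier, and
choosing a comparison multiplier in hindsight, are ideas we take from them. Their
proof works up to a stopping time, and uses optional stopping, convexity of the dual
and a regret bound for mirror descent. Our Steps~1 and~2 are a reorganization of that
proof without the stopping time. The telescoping inequality is that of \citet{zink}.
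Combining such a quadratic potential with estimated objectives is also familiar from
queueing \citep{neely}.

\textbf{Learning in non-IC auctions with budget constraints.} For one first price
auction, \citet{wydk} obtain $O(\sqrt{T\log T})$ regret with a close relative of AVP.
They too control estimated utilities rather than bids. Their proof combines a
gradient descent analysis, a concentration bound that is uniform over bids and rounds,
and a separate bound on the depletion time. \citet{wj} allow non-stationary values
and argue through an auxiliary system with no budget. Other algorithms or benchmarks
are studied by \citet{glls}, \citet{afz} and \citet{gs}.

\textbf{Estimating utilities from samples.} The usual tool is the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart}; see \citet{fl} for
uniform estimation of utilities under empirical product distributions. The shortest
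proof of the SGS theorem that we can assemble from earlier work combines \citet{blm},
DKW, and a format-specific transfer from distribution functions to utilities. For
monotone formats, Lemma~\ref{lem:est} replaces the last two of these. Its
second-moment count is standard for U- and V-statistics \citep{h48}. Its integral
identity adapts the classical comparison between the Kolmogorov and
Cram\'er--von Mises distances, usually attributed to \citet{cb}.

\section{Model}

\textbf{Notation.} We write $[J]=\{1,\dots,J\}$, $y_+=\max\{y,0\}$ and
$\|f\|=\sup_b|f(b)|$. All rules and strategies are measurable. The model is that of
SGS, with the independence and payment conventions used in their proof written out.

\subsection{Offline Setting}

\textbf{Multi-platform setting.} There are $J$ auctions. In auction $j$ the bidder has
a value $v_j\in(0,U)$ with distribution $V_j$. She faces $n$ competitors, whose bids
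$\dd=(d_1,\dots,d_n)$ are i.i.d.\ from a distribution $F_j$ on $[0,U]$ and independent
of her values.

\textbf{Auction rules.} She chooses a bid $b$ from a closed interval
$\Bcal_j\supseteq[0,U]$, which may be $\mathbb R$. She receives
$x_j(\dd,b)\in[0,1]$ and pays $p_j(\dd,b)\in[0,U]$, where
$p_j(\dd,0)=0$.\footnote{For GFP take $\Bcal_j=(-\infty,U]$. A higher bid has negative
utility against every $\dd$, so neither the algorithm nor the benchmarks would use it.}
The expectations of $x_j$ and $p_j$ over $\dd\sim F_j^n$ are $\bar x_j(b)$ and
$\bar p_j(b)$.

\textbf{Offline bidding problem.} Given a budget $\rho>0$, the best expected utility is
\begin{equation}\label{eq:offline}
Z=\sup_{b_1(\cdot),\dots,b_J(\cdot)}\ \sum_j\E\big[v_j\bar x_j(b_j)-\bar p_j(b_j)\big]
\quad\text{s.t.}\quad\sum_j\E[\bar p_j(b_j)]\le\rho,
\end{equation}
where the bids are functions of the values. For $\mu\ge0$, the Lagrangian of auction
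$j$ and the dual function are
\[
\Lag_j(v,\mu,b)=v\bar x_j(b)-(1+\mu)\bar p_j(b),\qquad
\Gamma(\mu)=\mu\rho+\sum_j\E\Big[\sup_b\Lag_j(v_j,\mu,b)\Big].
\]
Since payments are non-negative, $\Gamma(0)\le JU$.

\subsection{Online/Repeated Setting}

The auctions are repeated for $T$ independent rounds with total budget $\rho T$. The
bidder knows the rules but not the distributions. In round $t$ she sees her values
$v_{j,t}$, submits bids $b_{j,t}$, and then sees all competing bids. Put
\[
u_t=\sum_j\big(v_{j,t}\bar x_j(b_{j,t})-\bar p_j(b_{j,t})\big).
\]
The in-hindsight benchmark $\OPT$ is the supremum of $\sum_tu_t$, given all the values,
over bids with $\sum_{t,j}\bar p_j(b_{j,t})\le\rho T$. The regret of a strategy is
$\Reg(T,\rho)=\E[\OPT-\sum_tu_t]$. All we need about the benchmarks is weak duality,
proved in Section~\ref{app:weak}.

\begin{prop}\label{prop:weak}
For every $\mu\ge0$, we have $Z\le\Gamma(\mu)$ and $\E[\OPT]\le T\,\Gamma(\mu)$.
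\end{prop}

\section{Optimal Solution for the Offline Setting}

We begin with the offline result that motivates the algorithm.

\begin{definition}
A best response function for auction $j$ is a map $\sigma_j$ such that
$\sigma_j(w)$ maximizes $w\bar x_j(b)-\bar p_j(b)$ over $b\in\Bcal_j$ for every
$w\in(0,U)$.
\end{definition}

Dividing by $1+\mu$ shows that the \emph{paced bid} $\sigma_j(v/(1+\mu))$ maximizes
$\Lag_j(v,\mu,\cdot)$. The following version of Theorem~1 of SGS is proved in
Section~\ref{app:offline}.

\begin{theorem}\label{thm:offline}
Suppose that each auction has a best response function with $\bar p_j\circ\sigma_j$
continuous. If $\mu^*$ minimizes $\Gamma$ over $[0,\infty)$, then the bids
$\sigma_j(v_j/(1+\mu^*))$ solve Problem~\eqref{eq:offline}, and $Z=\Gamma(\mu^*)$.
\end{theorem}

The proof in SGS treats $\bar p_j$ and $\sigma_j$ as continuously differentiable, which
is stronger. It also suffices that $\bar x_j,\bar p_j$ be continuous and the best
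response unique and bounded, since a bounded function with a closed graph is continuous.

\section{Online Optimal Bidding Strategy Across Auctions}

Algorithm~\ref{alg} restates AVP. Here $\hat F_{j,t}$ is the empirical distribution of
the $nt$ competing bids seen in auction $j$ during rounds $1,\dots,t$. The expectations
of $x_j$ and $p_j$ over $\dd\sim\hat F_{j,t}^{\,n}$ are $\hat x_{j,t}(b)$ and
$\hat p_{j,t}(b)$.\footnote{Like SGS, we take the maximum in the algorithm to be
attained, and any maximizer will do. Missing it by $1/t$ in round $t$ would add only
$J(1+\bar\mu)/t$ to the bound on $\ell_t$ in Step~3 of the proof.}

\begin{algorithm}[ht]
\caption{Adaptive Value Pacing \citep{sgs}}\label{alg}
\begin{algorithmic}[1]
\State Input: horizon $T$, budget rate $\rho$, the auction rules, step size $\epsilon$.
\State Set $\bar\mu=JU/\rho$ and $B_1=\rho T$. Draw $\mu_1\in[0,\bar\mu]$ independently
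of the auctions.
\For{$t=1,\dots,T$}
\State Observe the values and set $w_{j,t}=v_{j,t}/(1+\mu_t)$.
\State If $B_t<JU$, bid $0$ everywhere. Otherwise bid $b_{j,1}=w_{j,1}$ if $t=1$, and
\[
b_{j,t}\in\arg\max_{b\in\Bcal_j}\ w_{j,t}\,\hat x_{j,t-1}(b)-\hat p_{j,t-1}(b)
\quad\text{if }t\ge2.
\]
\State Observe the competing bids and the total payment $z_t$ over the $J$ auctions.
\State Set $\mu_{t+1}=\min\{(\mu_t-\epsilon(\rho-z_t))_+,\bar\mu\}$ and
$B_{t+1}=B_t-z_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Call round $t$ \emph{active} if $B_t\ge JU$, and \emph{idle} otherwise. Since
$0\le z_t\le JU$ and idle rounds cost nothing, the active rounds come first and the
budget is never exceeded. The \emph{learning loss} of an active round is
\[
\ell_t=\sum_j\Big(\sup_b\Lag_j(v_{j,t},\mu_t,b)-\Lag_j(v_{j,t},\mu_t,b_{j,t})\Big),
\]
and $\ell_t=0$ in an idle round. Either of the following properties keeps it small.

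\begin{definition}
Auction $j$ is \emph{monotone} if $x_j(\dd,b)$ and $p_j(\dd,b)$ are non-decreasing in
$b$ for every $\dd$. It is \emph{$K$-stable} if replacing $F_j$ by any distribution
function $G$ on $[0,U]$ changes $\bar x_j$ and $\bar p_j/U$ by at most $K\|G-F_j\|$ at
every bid.
\end{definition}

VCG, GSP and GFP are monotone (Section~\ref{app:formats}). Stability makes explicit the
step in Lemma~3 of SGS that passes from accurate distribution functions to accurate
utilities.

\begin{theorem}\label{thm:online}
Let $M=\max\{\rho,JU\}$. For all auction rules, all distributions $V_j,F_j$ and every
$\epsilon>0$, AVP satisfies
\begin{equation}\label{eq:main}
\Reg(T,\rho)\le\frac{\bar\mu^2}{2\epsilon}+\frac{\epsilon M^2T}{2}+\bar\mu JU
+\sum_{t=1}^T\E[\ell_t].
\end{equation}
If $K\ge1$ and each auction is monotone or $K$-stable, then
\begin{equation}\label{eq:loss}
\sum_{t=1}^T\E[\ell_t]\le8KJU(2+\bar\mu)\,n^{1/3}T^{2/3},
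\end{equation}
and therefore $\Reg(T,\rho)=O(T^{3/4})$ for $\epsilon=\Theta(T^{-1/4})$.
\end{theorem}

The proof has three steps. Weak duality shows that every round, active or idle, earns
its share of the benchmark, up to the learning loss and a term that prices underspending.
These price terms telescope on every sample path. Finally, the learning loss is at most
twice the estimation error, which Lemma~\ref{lem:est} bounds. The full proof is in
Section~\ref{app:online}.

\textbf{Relation to the original statement.} The algorithm, benchmark, step size and
rate are those of SGS. They assume in addition that $\Gamma$ is strongly convex with
three bounded derivatives, that $\bar x_j,\bar p_j$ are $L$-Lipschitz, and that
$\sigma_j$ is unique and almost everywhere continuously differentiable. They also place
side conditions on $\epsilon$. Theorem~\ref{thm:online} uses none of this.

Their proof further supposes that the empirical best responses are uniformly within
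$\delta_{j,t}$ of $\sigma_j$, where $\sum_{j,t}\delta_{j,t}=O(\sqrt T)$. That case is
covered for arbitrary rules: the Lipschitz assumption gives
$\ell_t\le L(U+1+\bar\mu)\sum_j\delta_{j,t}$, and \eqref{eq:main} gives $O(T^{3/4})$.
SGS justify the supposition by their Lemma~3. That lemma assumes that utility is strongly
concave in the bid, and it uses an estimation error of order $1/t$ where DKW provides
order $t^{-1/2}$. Bound~\eqref{eq:loss} makes the lemma unnecessary. Some condition on
the rules must remain, as we show in Section~\ref{app:counter}.

\begin{prop}\label{prop:counter}
There is a single-item auction, won by the highest bid, that satisfies the hypotheses
listed in Theorem~2 of SGS, but on which AVP has regret $\Omega(T)$ for every choice of
step size.\footnote{We read the hypotheses on $\Gamma$ on $[0,\bar\mu]$, where SGS use
them. No function on $[0,\infty)$ is strongly convex with a bounded derivative.}
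\end{prop}

At the cost of two textbook inequalities, the rate can be improved
(Section~\ref{app:sqrt}). The order $\sqrt T$ is optimal already for one first price
auction without a budget \citep{han}.

\begin{prop}\label{prop:sqrt}
If each auction is monotone or $K$-stable and $\epsilon=T^{-1/2}$, then AVP has regret
$O(\sqrt T)$.
\end{prop}

\section{Conclusion and Future Directions}

The regret guarantee of AVP does not depend on the convergence of its multipliers or of
its bids. It is enough that each bid nearly maximizes the current Lagrangian, and for
monotone auctions a second-moment computation ensures this. The competing bids are used
as data only in Step~3. A natural next question is whether the learning loss has an
equally elementary bound when platforms reveal only some of those bids.

\appendix
\section{Appendix}

The proof of the main theorem consists of Sections~\ref{app:weak} and~\ref{app:online}.

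\subsection{Proof of Theorem~\ref{thm:offline}}\label{app:offline}

Let $R(\mu)$ and $G(\mu)$ be the total expected utility and payment of the paced bids
with multiplier $\mu$. By the definition of $\Gamma$,
\[
R(\mu)+\mu(\rho-G(\mu))=\Gamma(\mu)\ge\Gamma(\mu^*)\ge R(\mu)+\mu^*(\rho-G(\mu)).
\]
Hence $(\mu-\mu^*)(\rho-G(\mu))\ge0$ for all $\mu\ge0$. The function $G$ is continuous by
bounded convergence. Letting $\mu\downarrow\mu^*$ gives $G(\mu^*)\le\rho$. If $\mu^*>0$,
letting $\mu\uparrow\mu^*$ gives equality. So the paced bids at $\mu^*$ are feasible, and
$R(\mu^*)=\Gamma(\mu^*)\ge Z$ by Proposition~\ref{prop:weak}. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

For bids that are feasible in hindsight, adding $\mu$ times the unspent budget gives
\[
\sum_tu_t\le\mu\rho T+\sum_{t,j}\Lag_j(v_{j,t},\mu,b_{j,t})
\le\mu\rho T+\sum_{t,j}\sup_b\Lag_j(v_{j,t},\mu,b).
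\]
The right side has expectation $T\,\Gamma(\mu)$. The same addition in
Problem~\eqref{eq:offline} gives $Z\le\Gamma(\mu)$. \qed

\subsection{Sufficient Conditions for Theorem~\ref{thm:online} in Position Auctions}
\label{app:formats}

Let $1\ge\alpha_1\ge\dots\ge\alpha_{n+1}\ge0$ be the click-through rates, padded with
zeros. Sort the competing bids as $d_{(1)}\ge\dots\ge d_{(n)}$ and put $d_{(n+1)}=0$. A
bid $b\le0$ receives and pays nothing. A positive bid that is ranked $i$th receives
$\alpha_i$ and pays
\[
\alpha_ib\ \ \text{(GFP)},\qquad \alpha_id_{(i)}\ \ \text{(GSP)},\qquad
\sum_{k=i}^n(\alpha_k-\alpha_{k+1})d_{(k)}\ \ \text{(VCG)}.
\]
Under any tie-breaking rule, raising $b$ cannot increase $i$. So none of these quantities
decreases, and all three formats are monotone.

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

Define the price of round $t$ as $\pi_t=\mu_t$ if the round is active, and
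$\pi_t=\bar\mu$ if it is idle.

\medskip
\textbf{Step 1: every round earns its share.} Let $Y_t=u_t+\pi_t(\rho-z_t)+\ell_t$.
Condition on the history before round $t$, which determines $\mu_t$ and $B_t$. Given also
the bidder's current values and bids, $z_t$ has mean $\sum_j\bar p_j(b_{j,t})$. The
current values are independent of the history. So in an active round, by the definition
of $\ell_t$, the conditional mean of $Y_t$ is exactly $\Gamma(\mu_t)$. In an idle round
$z_t=0$ and $u_t\ge0$, so $Y_t\ge\bar\mu\rho=JU\ge\Gamma(0)$. By
Proposition~\ref{prop:weak}, the conditional mean is at least $\E[\OPT]/T$ in both cases.
Taking expectations and summing over $t$,
\begin{equation}\label{eq:step1}
\Reg(T,\rho)\le\E\Big[\sum_{t=1}^T\pi_t(\rho-z_t)\Big]+\sum_{t=1}^T\E[\ell_t].
\end{equation}

\textbf{Step 2: the price terms telescope.} Fix a sample path. Let $a=\bar\mu$ if some
round is idle, and $a=0$ otherwise. Then $\pi_t=a$ in every idle round. Also
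$\sum_{t=1}^T(\rho-z_t)=B_{T+1}$, so
\[
\sum_{t=1}^T\pi_t(\rho-z_t)=aB_{T+1}+\sum_{t\text{ active}}(\mu_t-a)(\rho-z_t).
\]
The first term is at most $\bar\mu JU$, because an idle round forces $B_{T+1}<JU$.
Clipping to $[0,\bar\mu]$ does not increase the distance to $a$, so
$(\mu_{t+1}-a)^2\le(\mu_t-a-\epsilon(\rho-z_t))^2$. Expanding and using $|\rho-z_t|\le M$,
\[
(\mu_t-a)(\rho-z_t)\le\frac{(\mu_t-a)^2-(\mu_{t+1}-a)^2}{2\epsilon}
+\frac{\epsilon M^2}{2}.
\]
The active rounds are consecutive, so they contribute at most
$\bar\mu^2/(2\epsilon)+\epsilon M^2T/2$. With \eqref{eq:step1}, this proves
\eqref{eq:main}.

\medskip
\textbf{Step 3: bounding the learning loss.} In an active round $t+1\ge2$, each bid
maximizes the Lagrangian with $\hat x_{j,t},\hat p_{j,t}$ in place of
$\bar x_j,\bar p_j$. Maximizing an approximation loses at most twice its uniform error,
so
\[
\ell_{t+1}\le2\sum_j\Big(U\|\hat x_{j,t}-\bar x_j\|
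+(1+\bar\mu)\|\hat p_{j,t}-\bar p_j\|\Big).
\]
This holds trivially in idle rounds too. For a monotone auction, apply
Lemma~\ref{lem:est} below to $g=x_j$ and $g=p_j/U$. For a $K$-stable auction, apply it to
$g(\dd,b)=\mathbf 1\{d_1\le b\}$, which bounds $\E\|\hat F_{j,t}-F_j\|$. We obtain
\[
\E[\ell_{t+1}]\le2KJU(2+\bar\mu)(12n/t)^{1/3}.
\]
Moreover $\ell_1\le JU(2+\bar\mu)$, since $-(1+\bar\mu)U\le\Lag_j\le U$. Now
$\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$ and $1+3\cdot12^{1/3}<8$ give \eqref{eq:loss}.
\qed

\begin{lemma}\label{lem:est}
Let $g(\dd,b)\in[0,1]$ be non-decreasing in $b$ on an interval, and let $\hat F$ be the
empirical distribution of $nt$ independent draws from $F$. Let $f(b)$ and $\hat f(b)$ be
the means of $g(\dd,b)$ under $F^n$ and $\hat F^n$. Then
$\E\|\hat f-f\|\le(12n/t)^{1/3}$.
\end{lemma}

\begin{proof}
Put $\Delta=\hat f-f$. Then $\Delta(b)$ is the average of $g(\dd_I,b)-f(b)$ over all index
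tuples $I\in[nt]^n$, where $\dd_I$ lists the corresponding draws. So $\Delta(b)^2$ is an
average of products indexed by pairs $(I,I')$. Each product is at most $1$, and it has
mean zero when the $2n$ indices are distinct. The fraction of pairs with a repeated index
is at most $\binom{2n}{2}/(nt)$. Hence
\[
\E[\Delta(b)^2]\le2n/t\qquad\text{for every }b.
\]
For $y\in[0,1]$ let $W(y)=\sup\{(\hat f(b)-y)_+^2:f(b)\le y\}$, with $\sup\emptyset=0$.
The set $\{b:f(b)\le y\}$ is not random, and $\hat f$ is non-decreasing. So if this set is
non-empty, $W(y)$ is the increasing limit of $(\hat f(b_k)-y)_+^2$ along a non-random
sequence $b_k$ in it. Each term is at most $\Delta(b_k)^2$, so $\E[W(y)]\le2n/t$. On the
other hand, for every $b$,
\[
\tfrac13\,\Delta(b)_+^3=\int_{f(b)}^1(\hat f(b)-y)_+^2\,dy\le\int_0^1W(y)\,dy.
\]
Thus $\E[\sup_b\Delta(b)_+^3]\le6n/t$.\footnote{The suprema are measurable. By
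monotonicity, the one over $\Delta$ needs only the rationals, the jumps of $f$ and the
endpoints. The one defining $W(y)$ needs only the rationals in $\{b:f(b)\le y\}$ and the
largest element of that set, if there is one.} Applying this to $1-g(\dd,-b)$ gives the
same bound for $-\Delta$. Therefore $(\E\|\Delta\|)^3\le\E\|\Delta\|^3\le12n/t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We alter a first price auction on null sets so that the empirical best response overfits.
Take $J=n=U=\rho=1$, the constant value $1/2$, and $F$ uniform on $[0,1]$. Treat a bid
outside $[0,1]$ as the nearest endpoint.

Cut $I=[1/6,1/5)$ into infinitely many consecutive intervals that accumulate at $1/5$. On
each, fix a Borel bijection onto $[0,1]^{\mathbb N}$; one exists because all uncountable
standard Borel spaces are isomorphic. For $b\in I$ let $S(b)$ be the set of coordinates of
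the image of $b$, and for $b\notin I$ let $S(b)=\emptyset$. Every $S(b)$ is countable, and
every finite subset of $[0,1]$ lies in $S(b)$ for bids $b\in I$ arbitrarily close to
$1/5$. Set
\[
x(d,b)=\mathbf 1\{d\le b\},\qquad p(d,b)=b\,\mathbf 1\{d\le b,\ d\notin S(b)\}.
\]
Then $\bar x(b)=b$ and $\bar p(b)=b^2$ on $[0,1]$, the unique best response is
$\sigma(w)=w/2$, and $\Gamma(\mu)=\mu+1/(16(1+\mu))$. So the hypotheses of SGS hold, and
utility is even strongly concave in $b\in[0,1]$. Every round is active, $\OPT=T/16$, and
the paced value $w$ lies in $[1/4,1/2]$.

Let $e_t=\|\hat F_t-F\|$. In round $t+1$, some bid in $I$ beats all observed bids below
$1/5$ for free, so its empirical utility is at least $w/5-e_t$. A bid outside $I$ has
empirical utility at most $w^2/4+e_t$. Since $w/5-w^2/4\ge3/160$, AVP bids in $I$ whenever
$e_t<3/320$. By Lemma~\ref{lem:est}, the probability of this event tends to $1$. A bid in
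$I$ has true utility $b(1/2-b)\le1/16-1/400$, and no bid has more than $1/16$. Hence
$\Reg(T,\rho)\ge T/400-o(T)$. \qed

\subsection{Proof of Proposition~\ref{prop:sqrt}}\label{app:sqrt}

We sharpen the conclusion of Lemma~\ref{lem:est} to
$\E\|\hat f-f\|\le n/(2t)+4/\sqrt t$. Step~3 then gives $\sum_t\E[\ell_t]=O(\sqrt T)$,
and \eqref{eq:main} gives the claim.

Let $\tilde f(b)$ be the average of $g(\dd_I,b)$ over tuples $I$ with distinct entries.
Then $\|\hat f-\tilde f\|\le\binom n2/(nt)\le n/(2t)$. As in \citet{h63}, each
permutation of the draws splits them into $t$ independent blocks
$\dd_1,\dots,\dd_t\sim F^n$, and $\tilde f$ is the average over permutations of
$\frac1t\sum_sg(\dd_s,\cdot)$. Let $\xi_1,\dots,\xi_t$ be uniform signs, independent of
each other and of the draws. Then
\[
t\,\E\|\tilde f-f\|\le\E\Big\|\sum_s\big(g(\dd_s,\cdot)-f\big)\Big\|
\le2\,\E\Big\|\sum_s\xi_s\,g(\dd_s,\cdot)\Big\|
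\le2\int_0^1\E\Big\|\sum_s\xi_s\mathbf 1\{g(\dd_s,\cdot)>y\}\Big\|\,dy.
\]
The first inequality is the triangle inequality, the second is the standard symmetrization
inequality, and the third uses $g=\int_0^1\mathbf 1\{g>y\}\,dy$.

Fix $y$ and the blocks. The sets $\{s:g(\dd_s,b)>y\}$ are nested as $b$ varies. So, after a
reordering that does not depend on the signs, the last sum is always one of the partial
sums $S_0,\dots,S_t$ of a simple random walk. Doob's inequality
$\E[\max_kS_k^2]\le4\,\E[S_t^2]=4t$ bounds the integrand by $2\sqrt t$. Hence
$\E\|\tilde f-f\|\le4/\sqrt t$. \qed

\end{document}
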